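\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tr}{^{\mathrm{T}}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}

\begin{document}

\title{Regret Bounds for Partially Observed Loads\\ by a Reflection Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
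We give a short, self-contained proof of the regret bounds of Lesage-Landry and Taylor for bandit, partial bandit and Bernoulli feedback. One reflection and the one-variable mean value theorem replace smoothing and the divergence theorem. We obtain the bandit bound as stated, the partial bandit bound for setpoint tracking and other losses with Lipschitz gradients, and the Bernoulli bound with its stated constants after a correction to the update. Neither qualification can be dropped. The partial bandit algorithm can have linear regret on general Lipschitz losses, and the uncorrected Bernoulli algorithm has worst-case regret of order $T^{5/6}$ rather than $T^{1/2}$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} aggregator in a demand response program must follow a power setpoint while seeing only part of how its loads respond. Lesage-Landry and Taylor~\cite{LT} treat this task by online convex optimization (OCO). Their main result is a set of three regret bounds over $T$ rounds. The bound is $O(T^{3/4})$ when only the aggregate response is observed, $O(T^{3/4})$ when some loads are also observed individually, and $O(T^{1/2})$ when all loads are observed outside a random set of about $T^{2/3}$ rounds.

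The difficulty common to the three settings is that a gradient must be estimated from one value of the loss, and the estimate is biased. The usual remedy is to identify its mean as the gradient of a smoothed loss, bound the regret for the smoothed losses, and transfer the bound back.

We do not identify the mean. A regret bound uses only its component along the line from the comparator to the iterate. Reflecting the random perturbation shows that this component is a weighted average of slopes of the loss itself, along short chords parallel to that line. It is therefore at least the derivative of the loss, in that direction, at some nearby point. The ordinary analysis of gradient descent then applies.

\subsection{Related work}
Online gradient descent is due to~\cite{Z} and its composite form to~\cite{DSST}. Reference~\cite{FKM} analyzes the one-point estimator by spherical smoothing and Stokes' theorem, an approach that goes back to~\cite{NY} and is followed in the textbooks~\cite[Ch.~6]{H} and~\cite[Ch.~5]{L}. Composite bandit versions for demand response appear in~\cite{KG,IREP}. For prediction with experts,~\cite{GG} handles a mixture of full and bandit rounds with one learning rate.

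The shortest earlier treatment of the estimator known to us is that of He and Zhang~\cite[App.~A]{HZ}, who apply the divergence theorem to a vector field built from the loss and the comparator. Unlike ours, their argument needs no Lipschitz constant. It concerns pure bandit feedback without a regularizer.

\subsection{Contributions}
Reference~\cite{LT} is the closest to this paper, and all our comments concern its arXiv version. It takes its full information and bandit bounds from~\cite{IREP}, which builds on~\cite{DSST,FKM}, and reduces the other two bounds to these. Our proof quotes no earlier regret bound. It has no smoothed loss, no integral over a ball and no divergence theorem. Specifically:
\begin{itemize}
\item We control the estimator by a reflection (Section~\ref{sec:est});
\item We prove the bandit bound \cite[Thm.~1]{LT} with its stated constants (Section~\ref{sec:bandit});
\item We prove the partial bandit bound \cite[Thm.~2]{LT} under a smoothness condition that setpoint tracking always satisfies (Section~\ref{sec:partial});
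\item We prove the Bernoulli bound \cite[Thm.~3]{LT} with its stated constants for a corrected update (Section~\ref{sec:bern});
\item We show that the last two statements are false without the condition and the correction, respectively (Section~\ref{sec:counter}).
\end{itemize}

Several ingredients are classical. Lemma~\ref{lem:descent} is the argument of~\cite{Z,DSST}. Lemma~\ref{lem:near} is a composite form of the fact that a gradient at a nearby point is an approximate subgradient~\cite[Ch.~XI]{HL}. The pairing in Lemma~\ref{lem:reflect} is of the antithetic kind~\cite{HM}, and pairing the ends of parallel chords is also how the textbook proof of the divergence theorem begins. The statement of that lemma could be deduced from~\cite[Lemma~1]{FKM}. What we add is its direct proof and the observation that this weaker statement suffices in all three settings.

\section{Background}
\label{sec:background}
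This section fixes the assumptions and recalls the descent step.

\subsection{Online convex optimization}
Norms are Euclidean unless marked otherwise. The decision set $\KK\subset\mathbb{R}^N$ is compact and convex, contains the unit ball, and has diameter $D\geq2$. In round $t$ an algorithm holds an iterate $\xx_t\in\KK$, dispatches $\mub_t\in\KK$, and pays $F_t(\mub_t)$, where $F_t=f_t+r$. The losses are fixed in advance, $\mub^\ast$ minimizes their sum over $\KK$, and the regret is
\[
R_T=\sum_t\bigl(F_t(\mub_t)-F_t(\mub^\ast)\bigr).
\]
We assume throughout that:
\begin{itemize}
\item $f_t$ is convex and continuously differentiable, $r$ is convex and nonnegative, and $r(\xx_1)=0$;
\item $F_t$ is $L$-Lipschitz and $|f_t|\leq B$ on $\KK$;
\item every exact gradient used by an algorithm has norm at most $G$.
\end{itemize}
These are the hypotheses of~\cite{LT} with the conventions made explicit. There $B$ bounds $F_t$, and hence $f_t$, because $f_t$ and $r$ are nonnegative. Remark~\ref{rem:scope} removes differentiability from the bandit bound.

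\subsection{Composite objective gradient descent}
For a compact convex set $\CC$ and a step size $\eta>0$, the composite objective gradient descent (\texttt{COGD}) step from $\xx$ with vector $\gb$ is
\[
P_{\CC,\eta}(\xx,\gb)=\argmin_{\zz\in\CC}\ \eta\,\gb\Tr\zz+\tfrac12\norm{\zz-\xx}^2+\eta\,r(\zz).
\]

\begin{lemma}[Descent inequality]
\label{lem:descent}
Let $\xx_1,\uu\in\CC$ and $\xx_{t+1}=P_{\CC,\eta}(\xx_t,\gb_t)$ for an arbitrary finite sequence of vectors $\gb_t$. Then
\begin{equation}
\sum_t\bigl[\gb_t\Tr(\xx_t-\uu)+r(\xx_t)-r(\uu)\bigr]\leq\frac{\norm{\xx_1-\uu}^2}{2\eta}+\frac{\eta}{2}\sum_t\norm{\gb_t}^2. \label{eq:descent}
\end{equation}
\end{lemma}

Appendix~\ref{app:lemmas} proves this lemma and the two below. Every step size that we take from~\cite{LT} has the form $\eta=\chi\Delta/M$ with $\chi\geq1$, and for such a step size
\begin{equation}
\frac{\Delta^2}{2\eta}+\frac{\eta M^2}{2}=\frac{\chi^{-1}+\chi}{2}\,\Delta M\leq\chi\Delta M. \label{eq:tune}
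\end{equation}

\section{Setpoint tracking and the point-wise gradient}
\label{sec:est}
In setpoint tracking, $\KK=[-1,1]^N$ and
\begin{equation}
f_t(\mub)=(s_t-\cc_t\Tr\mub)^2,\qquad r(\mub)=\lambda\norm{\mub}_1, \label{eq:track}
\end{equation}
where $s_t$ is the setpoint and $\cc_t$ lists the responses of the loads. When $\cc_t$ is not observed, the gradient is estimated as follows.

For $0<\delta\leq1$ let $\KK^\delta=(1-\delta)\KK$. Every point of $\KK$ is within $\delta D$ of $\KK^\delta$, and the ball of radius $\delta$ about a point of $\KK^\delta$ lies in $\KK$. To \emph{probe} a loss $f$ at $\yy\in\KK^\delta$ is to draw a fresh uniform unit vector $\vb$, dispatch $\mub=\yy+\delta\vb$, and form the point-wise gradient
\[
\gb=\frac{N}{\delta}f(\yy+\delta\vb)\,\vb,\qquad\text{so that}\quad\norm{\gb}\leq\frac{NB}{\delta}.
\]

\begin{lemma}[Reflection]
\label{lem:reflect}
For every $\hh\in\mathbb{R}^N$ there is a point $\qq$ with $\norm{\qq-\yy}\leq\delta$ and $\nabla f(\qq)\Tr\hh\leq\E[\gb]\Tr\hh$.
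\end{lemma}

\begin{lemma}[Gradient at a nearby point]
\label{lem:near}
Let $F=f+r$. For all $\mub,\qq,\xx,\uu\in\KK$,
\[
F(\mub)-F(\uu)\leq\nabla f(\qq)\Tr(\xx-\uu)+r(\xx)-r(\uu)+L\norm{\mub-\qq}+L\norm{\xx-\qq}.
\]
\end{lemma}

Take $\qq$ from Lemma~\ref{lem:reflect} with $\hh=\xx-\uu$. Then $\norm{\mub-\qq}\leq2\delta$ and $\norm{\xx-\qq}\leq\delta+\norm{\xx-\yy}$. Hence a probe at $\yy$ satisfies, for all $\xx,\uu\in\KK$,
\begin{equation}
F(\mub)-F(\uu)\leq\E[\gb]\Tr(\xx-\uu)+r(\xx)-r(\uu)+L\bigl(3\delta+\norm{\xx-\yy}\bigr). \label{eq:round}
\end{equation}
Apart from its last term, the right side is the mean of a summand of~\eqref{eq:descent}. It remains only to add over the rounds.

\section{Limited feedback}
We number the three theorems as in~\cite{LT}. All tuning parameters $\chi$ are at least $1$.

\subsection{Bandit feedback}
\label{sec:bandit}
The algorithm \texttt{BCOGD} starts in $\KK^\delta$, probes $f_t$ at $\xx_t$, and sets $\xx_{t+1}=P_{\KK^\delta,\eta}(\xx_t,\gb_t)$.

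\begin{theorem}[Regret of \texttt{BCOGD}]
\label{thm:bandit}
With $\eta=D\chi/(BNT^{3/4})$ and $\delta=T^{-1/4}$,
\[
\E[R_T]\leq(DBN\chi+2DL+2L)\,T^{3/4}.
\]
\end{theorem}

Appendix~\ref{app:bandit} contains the proof.

\subsection{Partial bandit feedback}
\label{sec:partial}
Split each vector as $\xx=(\xx^B,\xx^F)$ into $N-n$ unobserved and $n$ observed loads. Let $\KK=\KK_B\times\KK_F$, and let $r$ be a sum of two convex nonnegative regularizers, one for each block. The algorithm \texttt{PBCOGD} probes $f_t(\cdot,\xx_t^F)$ at $\xx_t^B\in\KK_B^\delta$, in dimension $N-n$. It thus dispatches $\mub_t=(\xx_t^B+\delta\vb_t,\xx_t^F)$ and obtains a point-wise gradient $\gb_t^B$. It also observes the partial gradient $\gb_t^F=\nabla_Ff_t(\mub_t)$. The update is
\[
\xx_{t+1}^B=P_{\KK_B^\delta,\eta_1}(\xx_t^B,\gb_t^B),\qquad
\xx_{t+1}^F=P_{\KK_F,\eta_2}(\xx_t^F,\gb_t^F).
\]

\begin{theorem}[Regret of \texttt{PBCOGD}]
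\label{thm:partial}
Suppose that
\begin{equation}
\norm{\nabla_Ff_t(\xx)-\nabla_Ff_t(\zz)}\leq H\norm{\xx-\zz}\quad\text{for all }\xx,\zz\in\KK\text{ with }\xx^F=\zz^F. \label{eq:H}
\end{equation}
With $\eta_1=D\chi_1/(BNT^{3/4})$, $\eta_2=\chi_2\norm{\xx_1-\mub^\ast}/(GT^{1/2})$ and $\delta=T^{-1/4}$,
\[
\E[R_T]\leq(DBN\chi_1+2DL+2L+2DH)\,T^{3/4}+DG\chi_2\,T^{1/2}.
\]
\end{theorem}

Appendix~\ref{app:partial} contains the proof. The algorithm and its parameters are those of~\cite{LT}, while condition~\eqref{eq:H} is added.

For setpoint tracking the condition always holds with $H=B$. Indeed, for the loss~\eqref{eq:track} it holds with the constant $2\norm{\cc_t^B}\norm{\cc_t^F}\leq\norm{\cc_t}^2$, and evaluating $f_t$ at $\pm\cc_t/\norm{\cc_t}$ shows that $\norm{\cc_t}^2\leq B$.

\subsection{Bernoulli feedback}
\label{sec:bern}
Each of $T$ rounds is independently declared a bandit round with probability $p$, before play begins. The others are full information rounds. Following~\cite{LT}, we add one initial round of each type and count both in the regret. If $T_B$ bandit rounds are drawn, the totals are $n_B=T_B+1$ and $n_F=T-T_B+1$. The parameters of~\cite{LT} are
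\[
\eta_F=\frac{D\chi_F}{G\,n_F^{1/2}},\qquad\eta_B=\frac{D\chi_B}{BN\,n_B^{3/4}},\qquad\delta=n_B^{-1/4}.
\]
In a full round, \texttt{BerCOGD} dispatches $\xx_t$ and takes $\gb_t=\nabla f_t(\xx_t)$. In a bandit round it probes at the projection $\yy_t$ of $\xx_t$ onto $\KK^\delta$. The update printed in~\cite[Fig.~2]{LT} is
\begin{equation}
\xx_{t+1}=\begin{cases}P_{\KK,\eta_F}(\xx_t,\gb_t)&\text{in a full round,}\\ P_{\KK,\eta_B}(\yy_t,\gb_t)&\text{in a bandit round,}\end{cases} \label{eq:printed}
\end{equation}
where we read the unsubscripted $\eta$ on line~15 as $\eta_B$. The distances to $\mub^\ast$ do not telescope under~\eqref{eq:printed}, because the step size alternates and the projection displaces the iterate. We use instead, in every round,
\begin{equation}
\xx_{t+1}=P_{\KK,\eta}(\xx_t,\gb_t),\qquad\eta=\min\{\eta_F,\eta_B\}. \label{eq:fixed}
\end{equation}

\begin{theorem}[Regret of the corrected \texttt{BerCOGD}]
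\label{thm:bern}
Let $p\leq aT^{-1/3}\leq1$, $A_1=DG\chi_F$ and $A_2=DBN\chi_B+2DL+2L$. Under~\eqref{eq:fixed},
\begin{equation}
\E[R_T]\leq\bigl(A_1+A_2a^{3/4}\bigr)T^{1/2}+A_1+A_2. \label{eq:bern}
\end{equation}
The same bound holds if each type of round keeps its own iterate, started at $\xx_1$ and updated as in~\eqref{eq:fixed} but with its own step size, $\eta_F$ or $\eta_B$.
\end{theorem}

Appendix~\ref{app:bern} contains the proof.

\section{Counterexamples}
\label{sec:counter}
The next two results explain why Theorems~\ref{thm:partial} and~\ref{thm:bern} differ from their counterparts in~\cite{LT}. The proofs of the theorems do not use them.

\begin{proposition}[\texttt{PBCOGD} without smoothness]
\label{prop:partial}
Let $\KK=[-1,1]^2$, $n=1$, $r=0$, $\xx_1=\mathbf{0}$ and $\chi_1=\chi_2=1$. For each large $T$ there are losses that satisfy the assumptions of Section~\ref{sec:background}, with $L$, $B$ and $G$ independent of $T$, on which \texttt{PBCOGD} has $\E[R_T]\geq T-O(T^{3/4})$.
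\end{proposition}

\begin{proposition}[\texttt{BerCOGD} as printed]
\label{prop:bern}
Fix $a>0$, $\chi_F$ and $\chi_B$, and let $p=aT^{-1/3}$ and $\KK=[-1,1]^N$.
\begin{enumerate}
\item[(i)] Under~\eqref{eq:printed}, $\E[R_T]=\Omega(T^{5/6})$ for the tracking problem with $N=1$, $f_t(\mu)=(2-\mu)^2$ and $r=0$. This remains so if both step sizes are replaced by their minimum.
\item[(ii)] If the only change to~\eqref{eq:printed} is to replace $\yy_t$ by $\xx_t$, then on the same problem $\E[R_T]\geq(1-o(1))\chi_B^2T^{1/2}/(486\chi_F)$. This contradicts~\eqref{eq:bern} when $\chi_B$ is large.
\item[(iii)] Under~\eqref{eq:printed}, $\E[R_T]=O(T^{5/6})$ for all losses that satisfy the assumptions of Section~\ref{sec:background}.
\end{enumerate}
\end{proposition}

In (i), each bandit round moves the iterate about $T^{-1/6}$ away from the optimum. The full rounds need about $T^{1/3}$ steps to undo this, which is also the typical gap between bandit rounds. Appendices~\ref{app:cpartial} and~\ref{app:cbern} contain the proofs.

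\section{Conclusion}
We have derived the three limited feedback bounds of~\cite{LT} from a reflection, a convexity inequality and a telescoping sum. For setpoint tracking, the bandit and partial bandit guarantees hold for the original algorithms. The Bernoulli guarantee holds, with its original constants, once the update~\eqref{eq:printed} is replaced by~\eqref{eq:fixed}.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:descent}--\ref{lem:near}}
\label{app:lemmas}

\emph{Lemma~\ref{lem:descent}.} The objective that defines $\xx_{t+1}$ is $1$-strongly convex, so its value at $\uu$ exceeds its minimum by at least $\frac12\norm{\xx_{t+1}-\uu}^2$. Combining this with $\eta\gb_t\Tr(\xx_t-\xx_{t+1})\leq\frac12\eta^2\norm{\gb_t}^2+\frac12\norm{\xx_t-\xx_{t+1}}^2$ gives
\begin{equation}
\gb_t\Tr(\xx_t-\uu)+r(\xx_{t+1})-r(\uu)\leq\frac{\norm{\xx_t-\uu}^2-\norm{\xx_{t+1}-\uu}^2}{2\eta}+\frac\eta2\norm{\gb_t}^2. \label{eq:step}
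\end{equation}
Sum over $t$, and note that $\sum_tr(\xx_t)\leq\sum_tr(\xx_{t+1})$ because $r(\xx_1)=0\leq r$. \done

\medskip
\emph{Lemma~\ref{lem:reflect}.} We may assume $\norm{\hh}=1$. Let $\qq$ minimize $\nabla f(\qq)\Tr\hh$ subject to $\norm{\qq-\yy}\leq\delta$. Put $\sigma=\vb\Tr\hh$. The reflection $\vb'=\vb-2\sigma\hh$ is also uniform on the sphere, and its component along $\hh$ is $-\sigma$. Therefore
\[
\E[\gb]\Tr\hh=\frac{N}{2\delta}\E\Bigl[\sigma\bigl(f(\yy+\delta\vb)-f(\yy+\delta\vb')\bigr)\Bigr]\geq N\E[\sigma^2]\,\nabla f(\qq)\Tr\hh.
\]
The inequality is the mean value theorem on the chord between the two points, which differ by $2\delta\sigma\hh$. Finally $N\E[\sigma^2]=\E\norm{\vb}^2=1$ by symmetry. \done

\medskip
\emph{Lemma~\ref{lem:near}.} The one-sided derivative of $F$ at $\qq$ along $\xx-\qq$ is at least $-L\norm{\xx-\qq}$. By convexity of $r$ it is at most $\nabla f(\qq)\Tr(\xx-\qq)+r(\xx)-r(\qq)$. Thus
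\begin{equation}
r(\qq)\leq\nabla f(\qq)\Tr(\xx-\qq)+r(\xx)+L\norm{\xx-\qq}. \label{eq:r}
\end{equation}
Add $f(\qq)-f(\uu)\leq\nabla f(\qq)\Tr(\qq-\uu)$ and $F(\mub)-F(\qq)\leq L\norm{\mub-\qq}$, and subtract $r(\uu)$ from both sides. \done

\subsection{Proof of Theorem~\ref{thm:bandit}}
\label{app:bandit}
Replacing $\mub^\ast$ by $\uu=(1-\delta)\mub^\ast\in\KK^\delta$ costs at most $LD\delta$ per round. Apply~\eqref{eq:round} with $\xx=\yy=\xx_t$, conditionally on the past, and sum. We have $\sum_t\norm{\gb_t}^2\leq M^2$ for $M=BNT^{3/4}$, and $\eta=\chi D/M$. So~\eqref{eq:descent} and~\eqref{eq:tune} give
\[
\E[R_T]\leq\chi DM+(D+3)L\delta T.
\]
The claim follows from $\delta T=T^{3/4}$ and $D+3\leq2D+2$. \done

\subsection{Proof of Theorem~\ref{thm:partial}}
\label{app:partial}
Replacing $\mub^\ast$ by $\uu=((1-\delta)\mub^{\ast B},\mub^{\ast F})$ costs at most $LD\delta$ per round. Condition on the past, and apply Lemma~\ref{lem:reflect} to $f_t(\cdot,\xx_t^F)$ with $\hh=\xx_t^B-\uu^B$. This yields a point $\qq=(\qq^B,\xx_t^F)$ within $\delta$ of $\xx_t$ and within $2\delta$ of $\mub_t$. By~\eqref{eq:H}, $\norm{\nabla_Ff_t(\qq)-\gb_t^F}\leq2H\delta$. Hence, with $\gb_t=(\gb_t^B,\gb_t^F)$,
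\[
\nabla f_t(\qq)\Tr(\xx_t-\uu)\leq\E[\gb_t]\Tr(\xx_t-\uu)+2DH\delta.
\]
By Lemma~\ref{lem:near}, \eqref{eq:round} holds with last term $(3L+2DH)\delta$. Sum over $t$ and apply~\eqref{eq:descent} and~\eqref{eq:tune} to each block. The unobserved block contributes at most $\chi_1DBNT^{3/4}$, as before. The observed block contributes at most $\chi_2DGT^{1/2}$, by taking $\Delta=\norm{\xx_1-\mub^\ast}$ and $M=GT^{1/2}$. (If $\Delta=0$, this block stays at $\uu^F$ and contributes nothing.) The remaining terms total $((D+3)L+2DH)T^{3/4}$. \done

\subsection{Proof of Theorem~\ref{thm:bern}}
\label{app:bern}
Condition on all the feedback types. This fixes the parameters and leaves the probe directions independent and uniform. Let $S$ be the left side of~\eqref{eq:descent} with $\uu=\mub^\ast$, summed over all rounds. Use convexity in the full rounds, and use~\eqref{eq:round} with $\norm{\xx_t-\yy_t}\leq\delta D$ in the bandit rounds. The conditional mean of $R_T$ is then at most that of $S+(D+3)L\delta n_B$.

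Put $M_F=Gn_F^{1/2}$ and $M_B=BNn_B^{3/4}$. The sum of $\norm{\gb_t}^2$ is at most $M_F^2$ over the full rounds and at most $M_B^2$ over the bandit rounds. Since $\eta$ is the smaller of $\eta_F$ and $\eta_B$, \eqref{eq:descent} and~\eqref{eq:tune} give
\[
S\leq\Bigl(\frac{D^2}{2\eta_F}+\frac{\eta_FM_F^2}{2}\Bigr)+\Bigl(\frac{D^2}{2\eta_B}+\frac{\eta_BM_B^2}{2}\Bigr)\leq\chi_FDM_F+\chi_BDM_B.
\]
With separate iterates, the same line follows by applying~\eqref{eq:descent} to each. Removing the conditioning, we obtain
\[
\E[R_T]\leq A_1\E\bigl[n_F^{1/2}\bigr]+A_2\E\bigl[n_B^{3/4}\bigr].
\]
Here $n_F^{1/2}\leq T^{1/2}+1$, and Jensen's inequality gives $\E[n_B^{3/4}]\leq(aT^{2/3}+1)^{3/4}\leq a^{3/4}T^{1/2}+1$. \done

\begin{remark}
\label{rem:scope}
The proofs also cover three variations.

(a) If $\xx_t$ is charged instead of $\mub_t$, take $\mub=\xx$ in Lemma~\ref{lem:near}. The last term of~\eqref{eq:round} becomes $2L(\delta+\norm{\xx-\yy})$, and the three bounds still hold.

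(b) If $f_t$ depends on earlier rounds, as it does with the mean regularizer of~\cite{LT}, the proofs apply with any fixed comparator in place of $\mub^\ast$.

(c) Theorem~\ref{thm:bandit} holds for continuous convex $f_t$ that are not differentiable. With the mean value theorem for convex functions, the proof of Lemma~\ref{lem:reflect} gives $\E[\gb]\Tr\hh\geq\inf\mathbf{a}\Tr\hh$, the infimum being over $\mathbf{a}\in\partial f(\qq)$ and $\norm{\qq-\yy}<\delta$. Such a $\qq$ is interior to $\KK$, so there is some $\mathbf{b}\in\partial r(\qq)$, and $\mathbf{a}+\mathbf{b}\in\partial F(\qq)$ has norm at most $L$. This gives~\eqref{eq:r} with $\mathbf{a}$ in place of $\nabla f(\qq)$, and hence~\eqref{eq:round}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:partial}}
\label{app:cpartial}
Write points as $(x,z)$ with $x$ unobserved, and let $s_+=\max\{s,0\}$. Put $\epsilon=T^{-1/2}$ and $\phi(s)=\epsilon\log(1+e^{s/\epsilon})$. Then $\phi$ is convex, $s_+\leq\phi(s)\leq s_++\epsilon$, $0\leq\phi'\leq1$, and $\phi'(s)\geq\frac12$ for $s\geq0$. In every round use
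\[
f(x,z)=8\phi(x-z)+z-\tfrac12x+1.
\]
We have $f\geq1+\frac12\max\{x,z\}$ and $f(-1,-1)\leq\frac12+8\epsilon$. So for large $T$, $\norm{\mub^\ast}\geq1$ and $0\leq f\leq20$ on $\KK$. The constants $L=G=11$ and $B=1000$ are admissible. With them, $\epsilon/11\leq\eta_2\leq\epsilon$ and $|x_{t+1}-x_t|\leq20\eta_1/\delta\leq\eta_2/2$.

We first show that $w_t=(x_t+\delta-z_t)_+$ is small on average. Let $\xi_t=\eta_2(\frac12+\partial_zf(\mub_t))$, so that $|\xi_t|\leq7\eta_2$. Either $z_{t+1}\geq z_t-\eta_2\partial_zf(\mub_t)$, or else $z_{t+1}=1$ and $w_{t+1}=0$. In both cases $w_{t+1}^2\leq(w_t+\xi_t)^2$. If $w_t>0$, then $\partial_zf(\mub_t)$ is at most $-3$ when $v_t=1$ and at most $1$ when $v_t=-1$, so $\xi_t$ has conditional mean at most $-\eta_2/2$. Therefore
\[
\E[w_{t+1}^2]\leq\E[w_t^2]-\eta_2\E[w_t]+49\eta_2^2,
\]
and summing gives $\sum_t\E[w_t]\leq\delta^2/\eta_2+49\eta_2T=O(T^{1/2})$.

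The conditional mean of $g_t^B$ is
\[
\frac{f(x_t+\delta,z_t)-f(x_t-\delta,z_t)}{2\delta}\leq-\frac12+\frac{4(w_t+\epsilon)}{\delta}.
\]
Let $d_t=1-\delta-x_t\in[0,2]$. Lemma~\ref{lem:descent} with comparator $1-\delta$ gives $-\sum_tg_t^Bd_t\leq O(T^{3/4})$. Hence
\[
\frac12\sum_t\E[d_t]\leq O(T^{3/4})+\frac8\delta\sum_t(\E[w_t]+\epsilon)=O(T^{3/4}).
\]
The expected regret of round $t$ is at least $\frac12(1+\E[x_t])-8\epsilon=1-\frac12(\delta+\E[d_t])-8\epsilon$. Summing over $t$ proves the claim. \done

\subsection{Proof of Proposition~\ref{prop:bern}}
\label{app:cbern}
For $f(\mu)=(2-\mu)^2$ we have $D=2$, $B=9$, $L=G=6$, $\mu^\ast=1$ and $f(\mu)-f(1)\geq2(1-\mu)\geq0$. Let $m=pT$, and let $\mathcal{E}$ be the event $m/2\leq n_B\leq2m$. By Chebyshev's inequality it fails with probability $O(T^{-2/3})$. On $\mathcal{E}$, for large $T$, a full round raises the iterate by at most $6\eta_F\leq3\chi_FT^{-1/2}$.

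Suppose that, on $\mathcal{E}$, every bandit round with $v=1$ leaves the iterate at or below $1-\kappa$, where $\kappa$ is deterministic. Let $k=\lfloor\kappa T^{1/2}/(6\chi_F)\rfloor$, and index the rounds of random type by $1,\dots,T$. For $t>k$, consider the event that round $t$ is full, that one of the previous $k$ rounds is a bandit round, and that the latest such round has $v=1$. Its probability is $\frac12(1-p)(1-(1-p)^k)$. If $\mathcal{E}$ also holds, then $\mu_t\leq1-\kappa/2$ and round $t$ has regret at least $\kappa$. No round has negative regret, so
\begin{equation}
\E[R_T]\geq(T-k)\,\kappa\Bigl[\tfrac12(1-p)\bigl(1-(1-p)^k\bigr)-O(T^{-2/3})\Bigr]. \label{eq:lower}
\end{equation}

(i) When $v=1$ the point-wise gradient is positive, so $x_{t+1}\leq y_t\leq1-\delta$ for any step size. We may take $\kappa=(2m)^{-1/4}=\Theta(T^{-1/6})$. Then $pk$ tends to a positive constant, and~\eqref{eq:lower} is $\Omega(T^{5/6})$.

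(ii) When $v=1$ the downward step, before projection onto $\KK$, is at least $\eta_B/\delta=2\chi_B/(9n_B^{1/2})$, because $f\geq1$. We may take $\kappa=2\chi_B/(9\sqrt{2m})$. Then $k=\Theta(T^{1/6})$ and $pk=\Theta(T^{-1/6})$, so the right side of~\eqref{eq:lower} is asymptotic to
\[
\frac{T\kappa pk}{2}\sim\frac{m\kappa^2T^{1/2}}{12\chi_F}=\frac{\chi_B^2T^{1/2}}{486\chi_F}.
\]
The bound~\eqref{eq:bern} grows only linearly in $\chi_B$.

(iii) For general losses let $\Psi(\xx)=\norm{\xx-\mub^\ast}^2/(2\eta_F)+r(\xx)\geq0$. By~\eqref{eq:step}, a full round has regret at most $\Psi(\xx_t)-\Psi(\xx_{t+1})+\eta_FG^2/2$. A bandit round has regret at most $LD$. In such a round, the projection can increase the distance of a coordinate from that of $\mub^\ast$ only to a value at most $\delta$. Hence $\norm{\yy_t-\mub^\ast}^2\leq\norm{\xx_t-\mub^\ast}^2+N\delta^2$. Since $\eta_B\norm{\gb_t}\leq D\chi_B\delta^2$ and $\eta_B=O(\delta^3)$, applying~\eqref{eq:step} to the step from $\yy_t$ gives $\norm{\xx_{t+1}-\mub^\ast}^2\leq\norm{\yy_t-\mub^\ast}^2+O(\delta^2)$. As $r$ is bounded on $\KK$, a bandit round raises $\Psi$ by at most $O(1+\delta^2T^{1/2})$. Summing over all rounds,
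\[
R_T\leq O\bigl(T^{1/2}+n_B+n_B\delta^2T^{1/2}\bigr)=O\bigl((n_BT)^{1/2}\bigr).
\]
Jensen's inequality and $\E[n_B]=aT^{2/3}+1$ give $\E[R_T]=O(T^{5/6})$. \done

\end{document}
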